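# State Observers for a Self-Sensing Active Magnetic Bearing with Known Load under Necessary and Sufficient Conditions on the Currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reconstruct the flux, position and momentum of a single-axis active magnetic bearing from its currents and voltages, assuming that the load is known and the rotor stays in the air gap. Existing global observers require an excitation that is absent at standstill. We give two observers that do not. The first is algebraic and uses known parameters and exact data. It recovers the position as a root of a polynomial whose coefficients are filtered measurements. It is exact from a finite time on if and only if the currents are not identically zero. The second has order eight and also estimates the coil resistance. For a known clearance and bounded currents, it converges globally and exponentially whenever a moving average of the current magnitude is bounded away from zero. It is then robust to errors in the currents, the load and the sign-rectified voltages. For trajectories strictly inside the clearance and current bounds, this condition is necessary for any estimator with the same robustness.

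**Keywords:** algebraic observers | adaptive observers | self-sensing active magnetic bearings

## 1 Introduction

A self-sensing active magnetic bearing (AMB) uses its coils both to support the rotor and to locate it, so that no displacement sensor is needed [1]. Its normal task is to hold the rotor still. An observer for it should therefore work when all the measured signals are constant.

Vischer and Bleuler [2] achieved this locally, by linearizing at a biased equilibrium. The robustness limits of that approach, and the benefit of periodic operation, are studied in [3]. Resistance estimation for self-sensing levitation is treated in [4].

Global designs for the nonlinear model began with Bobtsov et al. [5] and Pyrkin et al. [6], who turn a quadratic relation between fluxes and currents into a regression. Zarina et al. [7] apply the Swapping Lemma [8] to the same relation. They obtain an algebraic formula for the flux, valid when a determinant $\Delta$ is nonzero, and a flux observer that converges if and only if $\Delta\notin\mathcal L_2$. They leave resistance adaptation open. More recently, Yi et al. [9] gave exact finite-time observers, applied to the AMB, which require observability of a lifted linear system on some interval. All these conditions demand excitation, and the authors of [5] point out that theirs will hardly hold in regulation.

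In this paper we replace these conditions by conditions on the size of the currents. We assume that the load is known and that the rotor stays in the air gap. Section 4 shows that neither assumption can simply be dropped. The contributions are as follows.

- With known parameters and exact data, an algebraic observer recovers the *whole* state after a finite time, unless the currents are identically zero. As long as neither current has vanished, it is exact at every instant at which the data determine the state.
- With a known clearance and bounded currents, an adaptive observer recovers the state *and the resistance*, globally, exponentially and robustly. It needs only a positive lower bound on a moving average of the current magnitude, and this bound is not used in the design.
- The latter condition is necessary for robust exponential estimation of trajectories strictly inside the clearance and current bounds.

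Two facts underlie these results. In the air gap, the distance between two rotors that produce the same data is a strongly convex function of time. Moreover, for given currents, the position and the force are increasing functions of $|\phi_1|-|\phi_2|$, the difference of the flux magnitudes.

Several tools are borrowed. Our polynomial filter iterates the Swapping Lemma, as in [7]. It computes a least-squares cost in the spirit of Mortensen [10], and it is related to the monomial lifting of [9]. Bernard and Praly [11] describe the indistinguishable states of a synchronous motor by the roots of a polynomial. The adaptive observer uses a Kalman-like gain with forgetting [12] and a change of coordinates of immersion and invariance type [13].

Section 2 states the problem and Section 3 the main result. Section 4 gives examples and Section 5 concludes. Appendix A contains three lemmas, and Appendix B the proof of the main result.

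**Notation.** $|\cdot|$ is the Euclidean norm, $\mathbf e_1,\mathbf e_2$ are the unit vectors of $\mathbb R^2$, and $\operatorname{sgn}0=0$. A tilde denotes an estimate minus the true value. For $\lambda>0$, $\mathcal F$ is the filter $\lambda/(p+\lambda)$, with $p=d/dt$ and zero initial condition. Differential equations hold almost everywhere.

## 2 Problem Formulation

### 2.1 Mathematical model

We use the model of [1, 7] with a load $f_e$, which is zero in [7]:

$$
\begin{aligned}
\dot\phi_i&=\tfrac1N(u_i-Ry_i),\quad i=1,2, &
\dot q&=\tfrac1m\mathfrak p,\qquad
\dot{\mathfrak p}=\tfrac N{c_1}(\phi_1^2-\phi_2^2)+f_e,\\
y_1&=\tfrac2{c_1}(c_2-q)\phi_1, &
y_2&=\tfrac2{c_1}(c_2+q)\phi_2 .
\end{aligned}\tag{1}
$$

Here $\phi,u,y\in\mathbb R^2$ are the fluxes, voltages and currents, $q$ is the position and $\mathfrak p$ the momentum. All constants are positive, and $u$ and $f_e$ are measurable and locally bounded. A trajectory is *admissible* if $|q(t)|<c_2$ for all $t\ge0$, that is, if both inductances remain positive and finite.

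Put $k:=c_1/(2c_2)$, $a:=N/(mc_1c_2)$ and $\vartheta:=R/(kN)$. Define the rectified state $X:=(x_1,x_2,\xi,\nu)$ and the rectified data by

$$
x_i:=|\phi_i|,\quad \xi:=\frac q{c_2},\quad \nu:=\frac{\mathfrak p}{mc_2},\qquad
j_i:=k|y_i|,\quad w_i:=\frac{\operatorname{sgn}(y_i)u_i}N,\quad f:=\frac{f_e}{mc_2}.
$$

On an admissible trajectory $\phi_i$ and $y_i$ have the same sign. Hence, with $z_i:=w_i-\vartheta j_i$,

$$
\dot x_i=z_i,\qquad \dot\xi=\nu,\qquad \dot\nu=a(x_1^2-x_2^2)+f,\tag{2}
$$

$$
j_1=(1-\xi)x_1,\qquad j_2=(1+\xi)x_2.\tag{3}
$$

The currents are allowed to vanish and to change sign.

### 2.2 Formulation of the observation problems

The constants $N,m,c_1,c_2$ are known, and $u,y,f_e$ are available. We consider two scenarios.

**S1 (exact data).** The resistance is known and the trajectory is admissible. We seek an algebraic expression for the state in terms of filtered data, with no transient neglected.

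**S2 (perturbed data).** The resistance is unknown. The plant obeys (1) with signals $u^\circ,y^\circ,f_e^\circ$, which may differ from the measurable, locally bounded data $u,y,f_e$. We assume

$$
|q|\le(1-\epsilon)c_2,\qquad |y|\le y_M,\qquad |y^\circ|\le y_M,\tag{4}
$$

where $\epsilon\in(0,1)$ is known and $y_M$ need not be. In practice $\epsilon$ is fixed by the touchdown bearings. The size of the data error is

$$
n:=|y-y^\circ|+|w-w^\circ|+|f-f^\circ|,
$$

where $w^\circ,f^\circ$ are formed from the true signals. We seek an observer whose error decays exponentially, up to a term proportional to $n$.

## 3 Main Result

We first construct the two observers.

**Algebraic observer.** For indeterminates $Z=(Z_1,\dots,Z_4)$, define

$$
\begin{aligned}
h_t(Z)&:=[j_1(t)-(1-Z_3)Z_1]^2+[j_2(t)-(1+Z_3)Z_2]^2,\\
\mathcal D_t&:=z_1(t)\partial_1+z_2(t)\partial_2+Z_4\partial_3+[a(Z_1^2-Z_2^2)+f(t)]\partial_4 .
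\end{aligned}
$$

Generate a polynomial $J_t(Z)$ by filtering coefficientwise:

$$
J=\mathcal F\big[h-\tfrac1\lambda\mathcal DJ\big].\tag{5}
$$

By Lemma 1, this is a finite cascade of first-order filters and $J_t$ is quadratic in $Z_4$. Write

$$
J_t\Big(\frac{j_1(t)}{1-\zeta},\frac{j_2(t)}{1+\zeta},\zeta,v\Big)=A_t(\zeta)v^2-2B_t(\zeta)v+C_t(\zeta),\tag{6}
$$

and define the univariate polynomial

$$
\Pi_t(\zeta):=(1-\zeta^2)^{14}\big[A_t(\zeta)C_t(\zeta)-B_t(\zeta)^2\big].
$$

We call $t>0$ *regular* if $\Pi_t$ has exactly one root in $(-1,1)$, disregarding multiplicity. This property depends only on the data.

**Adaptive observer.** Let $\sigma:=j_1+j_2$ and $\delta:=j_1-j_2$, and let sat denote saturation to $[\epsilon-1,1-\epsilon]$. For $\rho\in\mathbb R$ define

$$
Q(\rho):=\operatorname{sat}\frac{\rho-\delta}{\frac\sigma2+\sqrt{(\rho-\frac\delta2)^2+j_1j_2}},\qquad
S(\rho):=\frac{j_1}{1-Q(\rho)}+\frac{j_2}{1+Q(\rho)},\tag{7}
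$$

with $Q:=0$ when $\sigma=0$. Put $\kappa_1:=a\epsilon/2$, $\kappa_2:=2a/\epsilon$ and $\Lambda:=\mathbf e_1\mathbf e_2^\top$. The gains are generated by

$$
\begin{aligned}
\dot M&=-2\lambda M-\Lambda^\top M-M\Lambda+\sigma^3\mathbf e_1\mathbf e_1^\top, & (l_1,l_2)^\top&:=\sigma^3M^{-1}\mathbf e_1,\\
\dot\gamma&=-\omega\gamma,\qquad \omega:=\max\{0,\gamma\Gamma-1\}, & \beta&:=\kappa_1\gamma/2,
\end{aligned}\tag{8}
$$

where $M(0)=M(0)^\top>0$, $\gamma(0)>0$ and

$$
\Gamma:=\max\Big\{\frac2{\kappa_1}\Big(16+\frac{\kappa_2^2\sigma M_{22}}\lambda\Big),\ \frac{2\kappa_2\sigma(M^{-1})_{22}}\lambda\Big\}.
$$

With $Q$ and $S$ evaluated at $\hat r$, the observer is

$$
\begin{aligned}
\dot{\hat\xi}&=\hat\nu+l_1(Q-\hat\xi),\\
\dot{\hat\nu}&=a\hat rS+f+l_2(Q-\hat\xi),\\
\dot{\hat r}&=w_1-w_2-\hat\vartheta\delta+\gamma l_2(Q-\hat\xi),\\
\dot\eta&=\beta(w_1+w_2-\hat\vartheta\sigma-\omega S),\qquad \hat\vartheta:=\eta-\beta S .
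\end{aligned}\tag{9}
$$

The variable $\hat r$ estimates $r:=x_1-x_2$. The physical estimates are

$$
\hat\phi_1:=\frac{ky_1}{1-Q},\quad \hat\phi_2:=\frac{ky_2}{1+Q},\quad \hat q:=c_2\hat\xi,\quad \hat{\mathfrak p}:=mc_2\hat\nu,\quad \hat R:=kN\hat\vartheta .
$$

**Proposition 1.** Consider the AMB (1) and any $\lambda>0$.

**C1** In scenario S1, let $t$ be regular and let $\zeta$ be the root of $\Pi_t$ in $(-1,1)$. Then $A_t(\zeta)>0$ and

$$
q(t)=c_2\zeta,\quad \mathfrak p(t)=mc_2\frac{B_t(\zeta)}{A_t(\zeta)},\quad
\phi_1(t)=\frac{ky_1(t)}{1-\zeta},\quad \phi_2(t)=\frac{ky_2(t)}{1+\zeta}.\tag{10}
$$

Furthermore:

1. All sufficiently large $t$ are regular if and only if $y\not\equiv0$.
2. Suppose neither current is identically zero on $[0,t]$, and one of them satisfies $|y_i|\ge y_0>0$ on a subinterval of length $\sqrt{32}/(ky_0\sqrt a)$. Then $t$ is regular.
3. At an equilibrium with $y\ne0$, every $t>0$ is regular.
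4. Suppose neither current has a zero in $[0,t]$ and $t>0$ is not regular. Then another solution of (1), with a different $q(t)$, stays in the air gap and has the same $u,y,f_e$ on $[0,t]$.

**C2** In scenario S2, suppose that for some $T,\mu>0$

$$
\int_t^{t+T}|y(\tau)|\,d\tau\ge\mu\qquad\forall t\ge0.\tag{11}
$$

Then there are $K,\alpha>0$ such that, for all initial conditions of (9) and all $t\ge0$,

$$
|\tilde\phi|+|\tilde q|+|\tilde{\mathfrak p}|+|\tilde R|
\le K\Big[e^{-\alpha t}E_0+n(t)+\int_0^te^{-\alpha(t-\tau)}n(\tau)\,d\tau\Big],\tag{12}
$$

where $E_0$ is the value of $|\tilde\xi|+|\tilde\nu|+|\tilde r|+|\tilde\vartheta|+n$ at $t=0$. The constants $K,\alpha$ depend only on the plant constants and on $\epsilon,\lambda,M(0),\gamma(0),y_M,T,\mu$.

**C3** Conversely, let the data be generated exactly by a trajectory with $\sup|q|<(1-\epsilon)c_2$ and $\sup|y|<y_M$. Let $\hat q$ be any estimate computed from these data, possibly using $R$. Suppose that, with fixed $K,\alpha,E_0$, the right-hand side of (12) bounds $|\tilde q|$ for every plant trajectory allowed by S2 that has the same initial state and $n(0)=0$. Then (11) holds for some $T,\mu>0$. □

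We close the section with three remarks.

First, if $y\equiv0$ on an admissible trajectory, the determinant $\Delta$ of [7] decays exponentially. Hence C1 gives finite-time reconstruction on every admissible trajectory with $\Delta\notin\mathcal L_2$, and also on those with $\Delta\in\mathcal L_2$ and $y\not\equiv0$. The remaining case is not observable: with $u=0$, $f_e=0$ and $\phi=0$, every position is an equilibrium.

Second, condition (11) holds for a constant bias current. It also holds for bounded periodic currents that are not almost everywhere zero, including those that change sign or energize one coil at a time.

Third, the error $n$ involves the *rectified* voltages, for which

$$
N|w_i-w_i^\circ|\le|u_i-u_i^\circ|+|\operatorname{sgn}y_i-\operatorname{sgn}y_i^\circ|\,|u_i^\circ| .
$$

The last term vanishes when the current exceeds its measurement error in magnitude, as in biased operation. Noise that persistently corrupts the sign of a current need not be small in the sense of $n$.

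## 4 Illustrative Examples

The following examples are analytic. No simulations are reported.

**Standstill, and the role of the air gap.** Let $f_e=0$ and consider the equilibrium $\phi_1=\phi_2=\varphi>0$ with $0<|\xi|<1$. Claims C1(3) and C2 apply to it, the latter with any $\epsilon\le1-|\xi|$. On the other hand, the point

$$
\phi_1'=-\xi\varphi,\qquad \phi_2'=\xi\varphi,\qquad q'=c_2/\xi
$$

is an equilibrium of (1) with the same currents and voltages, located outside the gap. No condition that guarantees reconstruction for all real solutions of (1) can hold here. This excludes the excitation conditions of [5, 6, 7, 9].

**The role of the load.** Fix constant currents and $u=Ry$. Every $\xi\in(-1,1)$ is an equilibrium for the load

$$
f=-a\Big[\frac{j_1^2}{(1-\xi)^2}-\frac{j_2^2}{(1+\xi)^2}\Big].
$$

Thus the position cannot be found at standstill if the load is unknown.

**A waiting time is unavoidable.** Let $f_e=0$ and $\varphi>0$. Let $\xi$ solve $\ddot\xi=a\varphi^2/\xi$ with $\xi(0)=1/4$ and $\dot\xi(0)=0$, and set

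$$
\phi_1=\varphi\frac{1+\xi}{2\xi},\qquad \phi_2=\varphi\frac{1-\xi}{2\xi}.
$$

This solves (1) with $u_1=u_2$ and $j_1=j_2=\varphi(1-\xi^2)/(2\xi)$. The mirror image $(\phi_2,\phi_1,-q,-\mathfrak p)$ therefore produces the same data.

Since $\ddot\xi\le4a\varphi^2$, we have $\xi\le1/2$ for $t\le1/(\varphi\sqrt{8a})$. On that interval both currents are at least $y_0:=3\varphi/(4k)$, and its length exceeds $1/(4ky_0\sqrt a)$. Hence no observer is exact for all $t>0$ on all trajectories, and the waiting time in C1(2) is optimal up to an absolute constant.

## 5 Conclusions and Future Work

For a known load and a rotor in the air gap, exact finite-time reconstruction of the AMB state needs only currents that are not identically zero. With a known clearance and bounded currents, robust exponential reconstruction of the state and the resistance needs only (11).

The algebraic observer is large, and we have proved nothing about its sensitivity to noise. The adaptive observer is small, but its gain rule is conservative and we do not claim an assignable rate. Further problems are:

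- robustness to persistent errors in the signs of the currents;
- the exact conditions under which an unknown load can also be estimated;
- experimental validation.

## Appendix A. Preliminary Lemmas

For given data, the solutions of (2) are obtained by successive integration. They exist forward and backward in time from any point of $\mathbb R^4$.

**Lemma 1 (Swapping Lemma for polynomials).** Equation (5) is a cascade of at most 161 first-order filters, and $\Pi_t$ is a polynomial. Along every solution $X'$ of (2),

$$
J_t(X'(t))=\lambda\int_0^te^{-\lambda(t-\tau)}h_\tau(X'(\tau))\,d\tau.\tag{A1}
$$

*Proof.* Give $Z_1,Z_2,Z_3,Z_4$ the weights $1,1,4,3$. Let $\mathcal P$ be spanned by the monomials of weight at most 10 and of degree at most 2 in $(Z_3,Z_4)$. Its dimension is $66+36+28+15+10+6=161$.

We have $h_t\in\mathcal P$, and $\mathcal D_t$ maps $\mathcal P$ into itself and strictly lowers the weight. Hence (5) determines the coefficients successively, in order of decreasing weight. The coefficients of $Z_4^2$, $Z_4$ and $1$ have degrees at most 4, 7 and 10 in $(Z_1,Z_2)$. The factor $(1-\zeta^2)^{14}$ therefore clears the denominators in $\Pi_t$.

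Finally, (5) reads $\partial_tJ+\mathcal DJ=-\lambda J+\lambda h$ with $J_0=0$. The left-hand side is the derivative of $J$ along $X'$, which gives (A1). □

In scenario S1, a *twin on $[0,t]$* is a solution $X'$ of (2) that satisfies (3) on $[0,t]$ and has $\xi'(t)\in(-1,1)\setminus\{\xi(t)\}$. We do not assume that it lay in the gap before time $t$.

**Lemma 2 (Convexity).** Let $y\not\equiv0$ on $[0,t]$ and let $X'$ be a twin on $[0,t]$. Put $\theta:=x'-x$, which is constant, and $d:=\xi'-\xi$. Then $\theta\neq0$, $d$ has no zero in $[0,t]$, and on this interval

$$
\begin{aligned}
|d|x_1'&=(1-\xi)|\theta_1|, & |d|x_2'&=(1+\xi)|\theta_2|,\\
|d|x_1&=(1-\xi')|\theta_1|, & |d|x_2&=(1+\xi')|\theta_2|,
\end{aligned}\tag{A2}
$$

$$
\frac{d^2}{d\tau^2}|d|=a\sum_{i=1}^2|\theta_i|(x_i+x_i')\ge a|\theta|^2.\tag{A3}
$$

If $j_1\not\equiv0$ on $[0,t]$, then $\theta_1\ne0$ and $\xi'\le1$ there. If $j_2\not\equiv0$ on $[0,t]$, then $\theta_2\ne0$ and $\xi'\ge-1$ there.

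*Proof.* Equating the outputs (3) of the two solutions gives

$$
d\,x_1'=(1-\xi)\theta_1,\quad d\,x_2'=-(1+\xi)\theta_2,\quad d\,x_1=(1-\xi')\theta_1,\quad d\,x_2=-(1+\xi')\theta_2 .
$$

Also, by (2),

$$
\ddot d=a[\theta_1(x_1+x_1')-\theta_2(x_2+x_2')].
$$

If $\theta=0$, then $d$ is affine and vanishes on an interval where $x\ne0$. This contradicts $d(t)\neq0$. Hence $\theta\ne0$, and since $|\xi|<1$ the first two identities show that $d$ never vanishes.

At time $t$ we have $x_i\ge0$ and $|\xi'|<1$. The last two identities then give $\theta_1\operatorname{sgn}d\ge0$ and $\theta_2\operatorname{sgn}d\le0$. These signs are constant, which proves (A2) and the equality in (A3).

By (A2), $x_i'\ge0$, so $x_i+x_i'\ge|\theta_i|$. This proves the inequality in (A3). The final assertions follow from the second line of (A2) and $x_i\ge0$. □

**Lemma 3 (Monotonicity).** Fix $j_1,j_2\ge0$ and let $G(\zeta):=j_1/(1-\zeta)-j_2/(1+\zeta)$. If $\sigma>0$, then $Q(G(\zeta))=\zeta$ for $|\zeta|\le1-\epsilon$. In all cases, the difference quotients of the functions

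$$
\sigma Q(\rho),\qquad S(\rho),\qquad a\rho S(\rho)
$$

lie in $[0,4]$, $[-1,1]$ and $[\kappa_1\sigma,\kappa_2\sigma]$, respectively.

*Proof.* If $\sigma=0$, all three functions vanish. Let $\sigma>0$, so that $G$ is strictly increasing on $(-1,1)$.

For $|\zeta|<1$ put $\rho=G(\zeta)$ and $\Sigma=j_1/(1-\zeta)+j_2/(1+\zeta)$, and note that $\Sigma\ge\sigma/2$. Then $\delta=\rho-\zeta\Sigma$ and $\sigma=\Sigma-\zeta\rho$. Eliminating $\zeta$ gives

$$
(\Sigma-\sigma/2)^2=(\rho-\delta/2)^2+j_1j_2 .
$$

The fraction in (7) is therefore $(\rho-\delta)/\Sigma=\zeta$. If $j_1j_2>0$, then $G$ is onto $\mathbb R$. If $j_2=0$, the fraction equals $-1$ below the range of $G$. If $j_1=0$, it equals $1$ above that range. Thus $Q$ is the inverse of $G$ restricted to $[\epsilon-1,1-\epsilon]$, extended by constants. It suffices to bound derivatives on each piece.

Where $Q$ is saturated, $Q'=S'=0$ and $(\rho S)'=S\in[\sigma/2,\sigma/\epsilon]$.

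Elsewhere put $g_1=1-Q$ and $g_2=1+Q$, both in $[\epsilon,2]$, and $H:=\sum_ij_ig_i^{-2}\ge\sigma/4$. Since $\rho S=j_1^2g_1^{-2}-j_2^2g_2^{-2}$,

$$
Q'=\frac1H,\qquad S'=\frac{j_1g_1^{-2}-j_2g_2^{-2}}H,\qquad (\rho S)'=\frac2H\sum_ij_i^2g_i^{-3}.
$$

The first two bounds follow, as does $(\rho S)'\le2\max_i(j_i/g_i)\le2\sigma/\epsilon$. By the Cauchy–Schwarz inequality and $g_1^{-1}+g_2^{-1}=2/(g_1g_2)$,

$$
(\rho S)'\ge g_1g_2H=j_1\frac{g_2}{g_1}+j_2\frac{g_1}{g_2}\ge\frac{\epsilon\sigma}2 .\qquad\square
$$

## Appendix B. Proof of Proposition 1

### B.1 Proof of claim C1

If $y\equiv0$ on $[0,t]$, then $z=0$ there. By (A1), the polynomial (6) vanishes for all $\zeta,v$, so $\Pi_t\equiv0$ and $t$ is not regular. Assume from now on that $y\not\equiv0$ on $[0,t]$.

Fix a real $\zeta\ne\pm1$, and let $X'$ be the solution of (2) that passes at time $t$ through the point appearing in (6). Its fluxes do not depend on $v$, while $\xi'(\tau)$ depends on $v$ only through the term $(\tau-t)v$. By (A1),

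$$
A_t(\zeta)=\lambda\int_0^te^{-\lambda(t-\tau)}(t-\tau)^2|x'(\tau)|^2\,d\tau .
$$

If this were zero, then $x'\equiv0$ on $[0,t]$. This would give $j(t)=0$, hence $x(t)=0=x'(t)$, and so $x\equiv x'\equiv0$, which is excluded. Thus $A_t(\zeta)>0$.

The quadratic (6) is nonnegative and has its unique minimum at $v=B_t/A_t$. The minimum is zero exactly when $\Pi_t(\zeta)=0$. By (A1), for real $\zeta\ne\pm1$,

$$
\Pi_t(\zeta)=0\iff\text{some solution of (2) satisfies (3) on }[0,t]\text{ and has }\xi'(t)=\zeta.\tag{B1}
$$

In particular $\xi(t)$ is a root, and the corresponding minimizer is $\nu(t)$. This proves (10). It also shows that $t$ is regular if and only if there is no twin on $[0,t]$.

We use the following elementary fact. If $g>0$ and $\ddot g\ge c$ on an interval $[\tau_1,\tau_2]$ of length $L$, then

$$
g(\tau_1)+g(\tau_2)\ge2g\big(\tfrac{\tau_1+\tau_2}2\big)+\tfrac14cL^2>\tfrac14cL^2.\tag{B2}
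$$

*Item 1.* Necessity was shown above. For sufficiency, by symmetry, take $t_0>0$ with $j_1(t_0)>0$.

We first show that $\Pi_{t_0}\not\equiv0$. Otherwise each $\zeta\in(\xi(t_0),1)$ gives a twin on $[0,t_0]$ with $d>0$. By Lemma 2, $\xi'\le1$, so $0<d<2$. Then (A3) and (B2) give $a\theta_1^2t_0^2<16$. This is impossible as $\zeta\to1$, because

$$
\theta_1=\frac{j_1(t_0)}{1-\xi'(t_0)}-x_1(t_0).\tag{B3}
$$

Now take any twin on $[0,t]$ with $t\ge t_0$. Since $j_1(t_0)>0$, we have $\xi'(t_0)\ne1$. By (B1), $\xi'(t_0)$ is either $-1$ or a real root of $\Pi_{t_0}$. It thus belongs to a finite set that does not depend on $t$.

By (B3), $\theta_1$ also takes finitely many values, all nonzero by Lemma 2. Each value determines $\xi'=1-j_1/(x_1+\theta_1)$ on a left neighbourhood of $t_0$, and hence determines $d(t_0)$ and $\dot d(t_0)$. From (A3),

$$
2>|d(t)|\ge|d(t_0)|-|\dot d(t_0)|(t-t_0)+\tfrac a2\theta_1^2(t-t_0)^2 .
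$$

Each of these finitely many inequalities bounds $t$. Hence there is no twin for large $t$.

*Item 2.* Suppose a twin exists. By Lemma 2, $\theta_1\theta_2\ne0$ and $|\xi'|\le1$ on $[0,t]$. Then (3) gives $x_i,x_i'\ge j_i/2$. By (A2) and (A3), the positive function $g:=|d|/|\theta_i|$ satisfies

$$
\ddot g\ge aj_i,\qquad g\,j_i\le4 .
$$

On an interval of length $L$ where $j_i\ge ky_0$, inequality (B2) gives $8/(ky_0)>aky_0L^2/4$. That is, $L<\sqrt{32}/(ky_0\sqrt a)$, contrary to the hypothesis.

*Item 3.* At an equilibrium, $x$ and $\xi$ are constant, and so is $x'=x+\theta$ for any twin. The first line of (A2), for an index with $\theta_i\neq0$, makes $d$ constant. This contradicts (A3).

*Item 4.* A twin exists. Since $j_1,j_2>0$ on $[0,t]$, (3) prevents $\xi'$ from reaching $\pm1$, so $|\xi'|<1$ throughout. The signs of the currents are constant. Hence $\phi_i':=\operatorname{sgn}(y_i)x_i'$, $q':=c_2\xi'$ and $\mathfrak p':=mc_2\nu'$ solve (1) with the same data. □

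### B.2 Proof of claim C2

Throughout, $K$ and the constants implicit in $O(\cdot)$ depend only on the quantities listed in C2.

**Step 1: the gains.** We have $\sigma\le\sigma_M:=2ky_M$ and

$$
M(t)=e^{-2\lambda t}e^{-\Lambda^\top t}M(0)e^{-\Lambda t}+\int_0^te^{-2\lambda(t-\tau)}\sigma^3(\tau)\begin{bmatrix}1\\ \tau-t\end{bmatrix}\begin{bmatrix}1&\tau-t\end{bmatrix}d\tau .
$$

Thus $M$ is bounded. On $[0,T]$ it is uniformly positive definite because of the first term.

For $t\ge T$, (11) and $\sigma\ge k|y|$ imply that the set

$$
\Omega:=\{\tau\in[t-T,t]:\sigma(\tau)\ge k\mu/(2T)\}
$$

has measure $|\Omega|\ge k\mu/(2\sigma_M)$. The Gram matrix of $(1,\tau-t)$ on $\Omega$ has determinant at least $|\Omega|^4/12$ and trace at most $T+T^3$. Hence $M^{-1}$ is bounded for all $t\ge0$, and so are $\Gamma$ and $\omega$.

By (8), $\gamma$ is nonincreasing, with

$$
\gamma\ge\gamma_m:=\min\{\gamma(0),1/\sup\Gamma\}>0,\qquad \int_0^\infty\omega\,dt\le\ln\frac{\gamma(0)}{\gamma_m}.\tag{B4}
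$$

By Lemma 3, the right-hand side of (9) is globally Lipschitz in its state. Its solutions therefore exist for all $t\ge0$.

**Step 2: the error equations.** Let $s:=x_1+x_2$. By (4), $r$ and $s$ are bounded, and

$$
\dot r=w_1-w_2-\vartheta\delta+O(n),\qquad \dot s=w_1+w_2-\vartheta\sigma+O(n),\qquad \dot\nu=ars+f+O(n).
$$

The number $G(\xi)$, formed with the measured currents, equals $r+O(n)$. At this number, $\sigma Q=\sigma\xi$ and $S=s+O(n)$. Lemma 3 then gives $\sigma Q(r)=\sigma\xi+O(n)$ and $S(r)=s+O(n)$. Applying the lemma again between $r$ and $\hat r$, we obtain

$$
\begin{aligned}
\sigma(Q(\hat r)-\xi)&=b_1\tilde r+O(n), & 0&\le b_1\le4,\\
S(\hat r)-s&=b_2\tilde r+O(n), & |b_2|&\le1,\\
a\hat rS(\hat r)-ars&=\kappa\sigma\tilde r+O(n), & \kappa_1&\le\kappa\le\kappa_2 ,
\end{aligned}\tag{B5}
$$

with time-varying coefficients $b_1,b_2,\kappa$. Introduce

$$
\chi:=(\tilde\xi,\tilde\nu)^\top,\qquad \psi_1:=\tilde r-\gamma\tilde\nu,\qquad \psi_2:=\frac{\eta-\vartheta}\beta-s,\qquad \psi_3:=\psi_2-b_2\tilde r .
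$$

Then $\tilde\vartheta=\beta\psi_3+O(n)$. Using $\dot\gamma=-\omega\gamma$ and $\dot\beta=-\omega\beta$, we find

$$
\begin{aligned}
\dot\chi&=\Lambda\chi+\kappa\sigma\tilde r\,\mathbf e_2+\sigma^2(b_1\tilde r-\sigma\tilde\xi)M^{-1}\mathbf e_1+O(n),\\
\dot\psi_1&=-\gamma\kappa\sigma\tilde r-\beta\delta\psi_3+\omega\gamma\tilde\nu+O(n),\\
\dot\psi_2&=-\beta\sigma\psi_3+\omega\psi_3+O(n).
\end{aligned}\tag{B6}
$$

The output injection $\gamma l_2(Q-\hat\xi)$ has cancelled in the second equation.

**Step 3: a Lyapunov function.** Put

$$
U:=\chi^\top M\chi,\qquad V:=\psi_1^2+\psi_2^2+\gamma^2U .
$$

By Step 1, $V$ is uniformly equivalent to $|\chi|^2+\tilde r^2+\psi_2^2$. Together with $\dot\gamma$, the terms of (B6) containing $\omega$ or $n$ contribute at most $K\omega V+Kn\sqrt V$ to $\dot V$. We omit them in (B7) and (B8).

From (8) and (B6),

$$
\dot U=-2\lambda U-\sigma^3\tilde\xi^2+2\sigma^2b_1\tilde\xi\tilde r+2\kappa\sigma\tilde r\,\chi^\top M\mathbf e_2 .
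$$

The two middle terms sum to at most $16\sigma\tilde r^2$, and $|\chi^\top M\mathbf e_2|\le\sqrt{UM_{22}}$. By Young's inequality,

$$
\dot U\le-\lambda U+\sigma\Big(16+\frac{\kappa_2^2\sigma M_{22}}\lambda\Big)\tilde r^2\le-\lambda U+\frac{\kappa_1\Gamma}2\sigma\tilde r^2.\tag{B7}
$$

Next, we use the identities

$$
-2\psi_1\tilde r=\gamma^2\tilde\nu^2-\psi_1^2-\tilde r^2,\qquad -2\psi_2\psi_3=b_2^2\tilde r^2-\psi_2^2-\psi_3^2 ,
$$

and the inequalities $2|\delta\psi_1\psi_3|\le\sigma(\psi_1^2+\psi_3^2)$ and $\gamma\kappa\ge2\beta$. They give

$$
\frac d{dt}(\psi_1^2+\psi_2^2)\le-\beta\sigma(\psi_1^2+\psi_2^2+\tilde r^2)+\kappa_2\gamma^3\sigma\tilde\nu^2.\tag{B8}
$$

Since $\tilde\nu^2\le(M^{-1})_{22}U$, the last term is at most $\frac\lambda2\gamma^3\Gamma U$. Adding $\gamma^2$ times (B7), and restoring the omitted terms, yields

$$
\dot V\le-\beta\sigma(\psi_1^2+\psi_2^2)-\frac\lambda2\gamma^2U+(\gamma\Gamma-1)\Big(\beta\sigma\tilde r^2+\frac\lambda2\gamma^2U\Big)+K\omega V+Kn\sqrt V .
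$$

Now $\gamma\Gamma-1\le\omega$. With $\alpha_0:=\min\{\kappa_1\gamma_m/2,\ \lambda/(2\sigma_M)\}$, we conclude that

$$
\dot V\le(-\alpha_0\sigma+K\omega)V+Kn\sqrt V.\tag{B9}
$$

**Step 4: conclusion.** By (11), $\int_\tau^t\sigma\ge k\mu\big(\frac{t-\tau}T-1\big)$, and by (B4), $\omega$ is integrable. The comparison lemma applied to $\sqrt V$ gives

$$
\sqrt{V(t)}\le K\Big[e^{-\alpha t}\sqrt{V(0)}+\int_0^te^{-\alpha(t-\tau)}n(\tau)\,d\tau\Big],\qquad \alpha:=\frac{\alpha_0k\mu}{2T}.
$$

The relation $\tilde\vartheta=\beta\psi_3+O(n)$ gives both $\sqrt{V(0)}\le KE_0$ and $|\tilde R|\le K(\sqrt V+n)$. Also $|\tilde q|+|\tilde{\mathfrak p}|\le K\sqrt V$. Finally, by (B5),

$$
|\tilde\phi|\le K\big(\sigma|Q(\hat r)-\xi|+n\big)\le K(\sqrt V+n).
$$

This proves (12). □

### B.3 Proof of claim C3

Suppose (11) fails for all $T,\mu$. Then for every $L\ge1$ there is $t_1\ge L$ with

$$
\int_{t_1}^{t_1+L+1}|y|\,d\tau\le\frac1L .
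$$

Indeed, otherwise (11) would hold with $T=2L+1$ and $\mu=1/L$. Choose $t_2\in[t_1+L,\,t_1+L+1]$ with $|y(t_2)|\le1/L$.

Fix a smooth function $\Theta:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $\varrho>0$, consider a second trajectory with the same fluxes and with position

$$
q(t)+\varrho\,\Theta\Big(\frac{t-t_1}L\Big).
$$

For small $\varrho$, its currents $y^\circ$, defined by (1), have the same signs as $y$ and satisfy $|y^\circ-y|\le\varrho|y|/(\epsilon c_2)$. It solves (1) with

$$
u^\circ=u+R(y^\circ-y),\qquad f_e^\circ=f_e+\frac{m\varrho}{L^2}\,\Theta''\Big(\frac{t-t_1}L\Big).
$$

By the strict inequalities assumed in C3, we can fix $\varrho$ independently of $L$ so that (4) holds.

This trajectory has the same initial state as the original one. Its data error satisfies $n=0$ on $[0,t_1]$ and $n=O(|y|+L^{-2})$ afterwards. The original trajectory has $n\equiv0$. The same estimate $\hat q$ must serve both, while their positions at $t_2$ differ by $\varrho$. Adding the two error bounds at $t_2$ gives

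$$
\varrho\le2KE_0e^{-\alpha L}+O(1/L),
$$

which is false for large $L$. □
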